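\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Enc}{\operatorname{Enc}}

\begin{document}

\title{Private Bayesian Persuasion with Non-monotone Submodular Utilities:\\ A Tight Logarithmic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private Bayesian persuasion of $n$ agents when the sender's utility is nonnegative and submodular, but not necessarily monotone. The agents have no externalities, finitely many ordered actions, and arbitrary preferences. The states of nature are listed explicitly.

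We give a randomized polynomial-time algorithm that finds an exactly obedient policy with an $\Omega(1/\log n)$ fraction of the optimal revenue, whatever the numbers of states and actions. This is optimal up to a constant factor, already for two states and two actions. A ratio of $C/\log n$, for a suitable constant $C$, requires $2^{n^{\Omega(1)}}$ value queries. For utilities given by circuits it is unattainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

The same two bounds hold for the concave closure of a nonnegative submodular function. The positive result rests on a single copula that comes within a factor $O(\log n)$ of the best coupling, simultaneously for all marginals on finite chains and all nonnegative submodular functions.
\end{abstract}

\section{Introduction}

A marketer who addresses consumers one by one controls what each of them learns about a product. She also controls how their decisions are correlated. Private Bayesian persuasion \cite{AB} models this situation. A \emph{sender} commits to a policy, observes the state of nature, and sends a private signal to each of $n$ \emph{agents}. Her revenue depends on the actions that they then take.

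Babichenko and Barman \cite{BB} began the algorithmic study of this model, with viral marketing in mind. They observed that the agents' incentives constrain only the marginal distribution of each agent's action. What remains is to couple these marginals in the best way, that is, to evaluate the \emph{concave closure} of the sender's utility. For two states, two actions, and a monotone submodular utility, they showed that the best possible approximation ratio is $1-1/e$. Dughmi and Xu \cite{DX} extended the algorithm to many states, with a small additive loss.

Both papers assume that the sender gains from every additional adopter. In viral marketing this can fail. An early adopter who is given the product influences others but is lost as a paying customer, so revenue is naturally submodular and non-monotone \cite{HMS}.

Without monotonicity, incentives bind from both sides. A skeptic cannot be made to adopt often, and an enthusiast cannot be made to abstain often. Suppose that the sender earns $1$ exactly when the skeptic adopts and the enthusiast abstains, and that each of these events has probability $\delta$. Independent signals earn $\delta^2$, while the best coupling earns $\delta$. Thus independent signals, which are nearly optimal for monotone utilities, can lose an unbounded factor. We ask how well the sender can do for an \emph{arbitrary} nonnegative submodular utility.

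\medskip\noindent
{\bf Our Results and Techniques:} The best possible ratio is $\Theta(1/\log n)$. Throughout, utilities are nonnegative and submodular, actions are finite and ordered, states are listed explicitly, and agents have no externalities.

We first construct a copula that depends only on $n$ and approximates the concave closure within a factor $O(\log n)$, for all utilities and all marginals (Theorem~\ref{thm:copula}). It preserves the marginals exactly, so it preserves the agents' incentives. The copula moves a random half of the agents into their upper tails and the other half into their lower tails, all at a common random scale. Its analysis rests on a telescoping inequality that alternates between the two halves (Lemma~\ref{lem:stair}).

The analysis also produces approximate supergradients of the concave closure. With them we can maximize the concave closure within a factor $O(\log n)$ over any explicitly given polytope of marginals. This gives a randomized polynomial-time $\Omega(1/\log n)$ approximation for private persuasion, with no additive loss (Theorem~\ref{thm:alg}). We know of no earlier nontrivial guarantee for this problem, or for the concave closure of a non-monotone submodular function at arbitrary marginals.

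The logarithm is necessary, even with two states, two actions, and a state-independent utility (Theorem~\ref{thm:hard}). This holds unconditionally for value queries, and under $\mathrm{NP}\ne\mathrm{RP}$ for utilities given by circuits. The hard instances contain agents of opposite tastes. If there are two actions and, as in \cite{BB}, all agents agree on the better one in each state, then we obtain a constant ratio. That normalization is harmless for monotone utilities, but it changes the answer here.

As a by-product we settle the order of the best ratio for maximizing a nonnegative submodular function plus a linear function of arbitrary signs, when no loss is allowed on the linear part (Corollary~\ref{cor:reg}). We have not optimized any constants, and the leading constant remains open.

\subsection{Additional Related Work}

Bayesian persuasion is due to Kamenica and Gentzkow \cite{KG}. The linear program for many states that we start from follows \cite{DX}.

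For monotone submodular functions the independent coupling is within $1-1/e$ of the best one \cite{CCPV,ADSY}. For non-monotone functions, Rubinstein and Singla \cite{RS} pointed out the two-element obstruction above. They, and Chekuri and Livanos \cite{CL}, obtain constant factors when the marginals may be lowered or are bounded away from one. The comonotone coupling \emph{minimizes} every submodular function, but for $n\ge3$ no copula maximizes them all; see \cite{PW}. Theorem~\ref{thm:copula} gives an approximate maximizer.

Non-monotone submodular maximization over \emph{down-closed} sets has seen much recent progress \cite{BF,AD,FK}, including a characterization of the optimal threshold \cite{Thr}. These algorithms lower coordinates freely, which obedience forbids. Affine upper bounds of the kind that we use also drive the algorithm of Aggarwal and Du \cite{AD}. Bodek and Feldman \cite{BoF} and Qi \cite{Qi} study sums of submodular and linear functions. For linear parts of arbitrary signs, they obtain constant ratios by giving up a constant fraction of the linear part.

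Several of our tools are borrowed. The two-copy inequalities go back to Feige, Mirrokni and Vondr\'ak \cite{FMV}. The lower linearization is the greedy subgradient of the Lov\'asz extension; see \cite{Bach} for its form on chains. Our hardness proof follows the symmetry-gap method of Vondr\'ak \cite{Von}, with an explicit smoothing that keeps the instance small enough for a logarithmic gap. Its passage from queries to circuits follows Dobzinski and Vondr\'ak \cite{DV}.

\section{Notations and Preliminaries}

There are $n\ge2$ agents and a finite set $\Omega$ of states with prior $\lambda$. Agent $i$ has a finite, totally ordered action set $\cA_i$ and an arbitrary utility $u_i(\omega,a)$. Write $\cA=\prod_i\cA_i$. A function $f$ on $\cA$ is \emph{submodular} if
\[
f(x\vee y)+f(x\wedge y)\le f(x)+f(y)\qquad\text{for all }x,y.
\]
Equivalently, the increment from raising one coordinate is nonincreasing in the other coordinates. With two actions we identify a profile with its set of adopters, and this is the usual notion. In state $\omega$ the sender has a nonnegative submodular utility $V_\omega$ on $\cA$.

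A \emph{policy} gives a distribution $\mu_\omega$ on $\cA$ for each state. The sender draws $x\sim\mu_\omega$ and privately recommends $x_i$ to agent $i$. Let $z_{\omega,i}$ be the $i$th marginal of $\mu_\omega$. The policy is \emph{obedient} if
\begin{equation}\label{eq:obey}
\sum_\omega\lambda_\omega\, z_{\omega,i}(a)\,\bigl(u_i(\omega,a)-u_i(\omega,a')\bigr)\ge0
\qquad\text{for all }i\text{ and all }a,a'\in\cA_i .
\end{equation}
Indifferent agents follow the recommendation. By the revelation principle \cite{KG,AB}, obedient policies are without loss. The \emph{revenue} of a policy is $\sum_\omega\lambda_\omega\E_{\mu_\omega}V_\omega$, and $\OPT$ is the largest revenue of an obedient policy. Let $P$ be the polytope of marginals $z$ that satisfy \eqref{eq:obey}. It is nonempty, since the sender may reveal nothing.

For marginals $\pi=(\pi_1,\dots,\pi_n)$, the \emph{concave closure} of $f$ is
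\[
f^+(\pi)=\max\{\E_\mu f:\ \mu\text{ has marginals }\pi\}.
\]
It is concave in $\pi$. Since \eqref{eq:obey} involves only marginals,
\begin{equation}\label{eq:opt}
\OPT=\max_{z\in P}\ \sum_\omega\lambda_\omega V_\omega^+(z_\omega).
\end{equation}
A function $\ell(x)=\sum_i\ell_i(x_i)$ is called \emph{separable}. Its expectation is the same under all couplings of $\pi$, and we denote it by $\ell(\pi)$.

The prior and the agents' utilities are given explicitly as rationals. The functions $V_\omega$ are given by value oracles, with rational values of polynomial length. An algorithm outputs a description of a policy that can be sampled efficiently without the oracle. It may toss coins of rational bias, and it must succeed with probability at least $2/3$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{A Universal Coupling}

A \emph{copula} is a distribution on $(0,1)^n$ with uniform marginals. Given $\pi$, let $q_i:(0,1)\to\cA_i$ be a nondecreasing map that sends the uniform distribution to $\pi_i$. If $y$ is drawn from a copula, then $q(y)=(q_i(y_i))_i$ has marginals $\pi$.

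\begin{theorem}\label{thm:copula}
For every $n\ge2$ there is a copula $\cC$ such that, for all finite chains $\cA_i$, all marginals $\pi$, and all nonnegative submodular $f$,
\[
f^+(\pi)\le O(\log n)\cdot\E_{y\sim\cC}f(q(y)).
\]
\end{theorem}

\noindent\emph{Proof outline.} We split the agents into an upward side and a downward side. Deviations are then substitutes within a side and complements across sides. To bound the value of an unknown profile, we overlay it with independent random deviations and double their intensity on the two sides in turn, until it is covered. The step at intensity $2^k$ costs $O(2^{-k})$ times the value of the random deviations alone. The copula therefore uses intensity $2^k$ with weight proportional to $2^{-k}$. Grouping the tails into blocks ensures that each quantile is used at only $O(\log n)$ intensities.

\subsection{Proof of Theorem \ref{thm:copula}}

Let $\kappa=\lceil\log_2n\rceil+1$ and $K=2^\kappa\ge2n$. Fix a cutoff $b^*\in\{1,2,\dots,\infty\}$. The theorem uses $b^*=\infty$, and the algorithm of Section~\ref{sec:alg} uses a finite cutoff.

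\paragraph{Sides and depths.}
Draw $\theta\in(0,1)^n$ uniformly, and split the agents into \emph{sides} $A$ and $B$ by independent fair coins. An agent $i$ at \emph{depth} $v\in(0,1]$ has quantile
\[
r_i(v)=\max(\theta_i,1-v)\quad(i\in A),\qquad r_i(v)=\min(\theta_i,v)\quad(i\in B).
\]
Depth $1$ gives the base quantile $\theta_i$, and smaller depths move away from it. For $b\ge0$ put $\beta_b=K^{-b-1}$. The interval $I_b=(\beta_b,K^{-b}]$ is \emph{block} $b$.

\paragraph{Jobs.}
The \emph{jobs} are the pair $(0,A)$ and the pairs $(b,\Sigma)$ with $1\le b<b^*$ and $\Sigma\in\{A,B\}$. A job $(b,\Sigma)$ has scales $k_0\le k\le k_1$, where $k_1=(b+1)\kappa$, and $k_0=(b-1)\kappa$ if $b\ge1$, while $k_0=-1$ if $b=0$.

In this job the \emph{window} $W_i$ of agent $i$ is $I_b$ if $i\in\Sigma$, and $(\beta_b,1]$ otherwise. For $u>0$ let
\[
w_i(u)=\begin{cases}\beta_b+u&\text{if }\beta_b+u\in W_i,\\ 1&\text{otherwise.}\end{cases}
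\]
Draw $U\in(0,1)^n$ uniformly. At scale $k$, agent $i$ has depth $w_i(U_i/2^k)$. There is one exception: at the last scale $k_1$, an agent outside $\Sigma$ has depth $\beta_b(1+U_i)/2$.

For $k_0\le k<k_1$ and $k'\in\{k,k+1\}$, consider the law of the vector of quantiles when $\Sigma$ is at scale $k$ and the other side is at scale $k'$. We call this law a \emph{component} and give it weight $2^{-k}$. Let $\nu$ be the weighted sum of all components of all jobs.

\paragraph{The copula.}
In a component, the depth of an agent has a possible atom at $1$. Apart from this atom, it has density at most $2^{k+2}$ and lies in $(\beta_b/2,\,2K^{1-b})$. A given depth lies in $O(1)$ of these intervals, and each job has at most $4\kappa$ components. Also, the total weight of all components is $O(1)$. The quantile of an agent at depth $v$ is one of $v$, $1-v$, and the uniform variable $\theta_i$. Hence every marginal of $\nu$ has density at most $C_0\kappa$, for an absolute constant $C_0$.

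The measure $\nu/(2C_0\kappa)$ thus has marginal densities $\phi_i\le1/2$ and total mass $\rho\le1/2$. Add to it $1-\rho$ times the product distribution with marginal densities $(1-\phi_i)/(1-\rho)\ge1/2$. The result is a copula $\cC$. Writing $\mathrm{val}=\E_{\cC}f(q(y))$, we have
\begin{equation}\label{eq:val}
\int f\circ q\,d\nu\le2C_0\kappa\cdot\mathrm{val},
\qquad
2^{-n-1}f(x)\prod_i\pi_i(x_i)\le\mathrm{val}\quad\text{for all }x.
\end{equation}
For finite $b^*$, the densities $\phi_i$ are piecewise linear with rational data. So $q(y)$ can be sampled in time polynomial in $b^*$ and the size of $\pi$.

The following lemma is proved in Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
Let $b^*$ be finite, let every $\pi_i$ have full support, and let $f$ be nonnegative and submodular. There is a random separable function $\ell$ such that
\begin{enumerate}
\item[(i)] $\ell(x)\ge0$ for all $x$;
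\item[(ii)] for each $x$, we have $\ell(x)\ge f(x)/4$ with probability at least $1/4$;
\item[(iii)] $\E\,\ell(\pi)\le8\int f\circ q\,d\nu+nK^{-b^*}\max f$.
\end{enumerate}
It can be sampled in time polynomial in $b^*$ and the input size.
\end{lemma}

To prove the theorem, delete the actions of probability zero. By (i) and (ii), $\E\,\ell(x)\ge f(x)/16$ for all $x$. Hence $f^+(\pi)\le16\,\E\,\ell(\pi)$. Now apply (iii), let $b^*\to\infty$, and use \eqref{eq:val}. \qed

\subsubsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

Let $m=q(\theta)$. For a profile $x$, define $\hat x$ by $\hat x_i=\max(x_i,m_i)$ for $i\in A$ and $\hat x_i=\min(x_i,m_i)$ for $i\in B$.

\begin{lemma}\label{lem:sides}
For fixed $x$ and $m$, we have $f(\hat x)\ge f(x)/4$ with probability at least $1/4$ over the sides.
\end{lemma}

\begin{proof}
Let $S^+=\{i:x_i>m_i\}$ and $S^-=\{i:x_i<m_i\}$. Flipping the sides of all agents in $S^+$ produces a second profile, whose join with $\hat x$ agrees with $x$ on $S^+$. By submodularity and nonnegativity, the value of this join is at most the sum of the two values. The same holds for $S^-$, with meets. So the four profiles obtained by flipping $S^+$, $S^-$, both, or neither have total value at least $f(x)$. These flips preserve the distribution of the sides.
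\end{proof}

Now fix $\theta$, $A$ and $B$. For (i) and (ii), it suffices to construct $\ell$ with $\ell(x)\ge f(\hat x)$ for all $x$.

For $i\in A$, take the chain of actions $a\ge m_i$. For $i\in B$, take the chain of actions $a\le m_i$, \emph{in reverse order}. We write $0$ for the least element $m_i$ of each chain, and $\sqcup$ for the join in their product. The vector $te_i$ has entry $t$ in coordinate $i$ and $0$ elsewhere. Let $g$ be the restriction of $f$ to this product. It has two properties.
\begin{itemize}
\item[(P1)] With one side fixed, $g$ is submodular on the other.
\item[(P2)] The increment of $g$ from raising coordinates of one side is nondecreasing in the coordinates of the other side.
\end{itemize}

Put $d_i(v)=q_i(r_i(v))$. This map is nonincreasing in the order of chain $i$, and $d_i(1)=0$. We will construct step functions $\tilde\ell_i$ with
\begin{equation}\label{eq:major}
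g(d(v))\le\sum_i\tilde\ell_i(v_i)\qquad\text{for all }v\in(0,1)^n.
\end{equation}
We call $\sum_i\int_0^1\tilde\ell_i$ the \emph{cost} of such a bound. Given \eqref{eq:major}, let $\ell_i(a)$ be the average of $\tilde\ell_i$ over the depths $v$ with $q_i(1-v)=a$ if $i\in A$, and with $q_i(v)=a$ if $i\in B$. Then $\ell(x)\ge f(\hat x)$, and $\ell(\pi)$ equals the cost.

We need two tools. The first bounds an increment on one side by separable functions.

\begin{lemma}\label{lem:lin}
Let $h$ be nonnegative and submodular on a product of finite chains. Let $\xi_i$ be a nonincreasing map from $(0,\infty)$ to the $i$th chain that is eventually $0$. Let $\tau>0$ and $R_i=\xi_i(U_i/\tau)$. There are separable functions $\gamma^\pm$, determined by $R$ and with $\gamma_i^\pm(0)=0$, such that
\[
\gamma^-(X)\le h(R\sqcup X)-h(R)\le\gamma^+(X)
\]
whenever each $X_i$ is in the range of $\xi_i$. With $\cost(\gamma)=\sum_i\int_0^\infty\gamma_i(\xi_i(u))\,du$, they satisfy
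\[
\E\cost(\gamma^+)\le\E h(R)/\tau,\qquad \cost(\gamma^-)\ge-h(R)/\tau .
\]
\end{lemma}

\begin{proof}
Let $\gamma_i^+(t)=h(R\sqcup te_i)-h(R)$. The upper bound follows from submodularity. Let $R'$ be an independent copy of $R$. Since $\xi_i(u)\le R_i$ for $u\ge1/\tau$,
\[
\tau\,\E\cost(\gamma^+)=\sum_i\E\bigl[h(\max(R_i,R_i'),R_{-i})-h(R)\bigr]
=\sum_i\E\bigl[h(R)-h(\min(R_i,R_i'),R_{-i})\bigr].
\]
The second equality holds because the maximum and the minimum are $R_i$ and $R_i'$ in some order. By submodularity, the last sum is at most $\E[h(R)-h(\min(R,R'))]\le\E h(R)$.

For $\gamma^-$, list the pairs $(i,t)$ with $t>R_i$ in the range of $\xi_i$, in decreasing order of $\sup\{u:\xi_i(u)\ge t\}$. Break ties consistently with each chain. Starting from $R$, raise coordinate $i$ to $t$ for each pair in turn, and record the increment of $h$. Let $\gamma_i^-(t)$ be the sum of the increments of the pairs $(i,t')$ with $t'\le t$.

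If we perform only the steps with $t\le X_i$, we reach $R\sqcup X$. By submodularity, each increment is then at least the recorded one. This gives the lower bound. Finally,
\[
\cost(\gamma^-)=\int_0^\infty\bigl(h(R\sqcup\xi(u))-h(R)\bigr)\,du .
\]
The integrand vanishes for $u\ge1/\tau$ and is at least $-h(R)$ elsewhere.
\end{proof}

The second tool removes the interaction between the two sides.

\begin{lemma}\label{lem:stair}
Let $X$ and $R^{k_0}\le\dots\le R^{k_1-1}$ be supported on one side. Let $T$ and $Q^{k_0}\le\dots\le Q^{k_1}$ be supported on the other, with $T\le Q^{k_1}$. Put
\[
F(Y)=g(X\sqcup T\sqcup Y)-g(T\sqcup Y),\qquad D(Y)=g(X\sqcup Y)-g(T\sqcup Y).
\]
Then
\begin{equation}\label{eq:stair}
F(R^{k_0}\sqcup Q^{k_0})\le\sum_{k=k_0}^{k_1-1}D(R^k\sqcup Q^{k+1})-\sum_{k=k_0+1}^{k_1-1}D(R^k\sqcup Q^k).
\end{equation}
\end{lemma}

\begin{proof}
Let $F'(Y)=g(X\sqcup T\sqcup Y)-g(X\sqcup Y)$, so that $F=F'+D$. By (P2), $F$ is nondecreasing in the coordinates on the side of $T$, and $F'$ is nondecreasing in those on the side of $X$. Thus
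\[
F(R^k\sqcup Q^k)\le F(R^k\sqcup Q^{k+1})=F'(R^k\sqcup Q^{k+1})+D(R^k\sqcup Q^{k+1}).
\]
If $k+1=k_1$, the term $F'$ is zero. Otherwise it is at most
\[
F'(R^{k+1}\sqcup Q^{k+1})=F(R^{k+1}\sqcup Q^{k+1})-D(R^{k+1}\sqcup Q^{k+1}).
\]
Chaining these inequalities proves the claim.
\end{proof}

\paragraph{Splitting into jobs.}
Fix $v$. For a job $(b,\Sigma)$, keep the entry $d_i(v_i)$ if $v_i\in W_i$, and replace it by $0$ otherwise. Let $X$ be the part of the resulting vector on $\Sigma$, and let $T$ be its part on the other side.Build $d(v)$ from $0$ in stages. First raise the agents with depth in $I_0$. This reaches the vector $X\sqcup T$ of job $(0,A)$. Next, for $b=1,\dots,b^*-1$, raise the agents of $A$ with depth in $I_b$, and then those of $B$. By (P1) and (P2), the increment at stage $(b,\Sigma)$ is at most $g(X\sqcup T)-g(T)$, with the $X$ and $T$ of that job.

Last, raise the agents with $v_i\le K^{-b^*}$ one at a time. The increment of agent $i$ is at most $g(d_i(v_i)e_i\sqcup Y)$, where $Y$ is $0$ on the side of $i$ and maximal on the other side. These last bounds are separable and cost at most $nK^{-b^*}\max f$.

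\paragraph{Bounding one job.}
Let $\xi_i(u)=d_i(w_i(u))$. Let $R^k$ and $Q^k$ be the vectors of the values $d_i$ at the depths of scale $k$, on $\Sigma$ and on the other side respectively. Both sequences are nondecreasing, they are independent of each other, and $T\le Q^{k_1}$. Put
\[
G_{k,k'}=\E\,g(R^k\sqcup Q^{k'}),\qquad \mathcal W=\sum_{k=k_0}^{k_1-1}2^{-k}(G_{k,k}+G_{k,k+1}).
\]
Summing $\mathcal W$ over the jobs and averaging over $\theta,A,B$ gives $\int f\circ q\,d\nu$. So (iii) follows if each job is bounded at expected cost at most $8\mathcal W$.

A term of \eqref{eq:stair} at $Y=R^k\sqcup Q^{k'}$ has the form
\[
\pm D(Y)=\pm\bigl(g(X\sqcup Y)-g(Y)\bigr)\mp\bigl(g(T\sqcup Y)-g(Y)\bigr).
\]
Apply Lemma~\ref{lem:lin} to each bracket, with the opposite side frozen, using $\tau=2^k$ and $\tau=2^{k'}$ respectively. For $k'=k_1$ the second bracket is zero and needs no bound. The substitution $v=\beta_b+u$ shows that the two notions of cost agree. So the term has a separable upper bound of expected cost at most $2\cdot2^{-k}G_{k,k'}$.

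\emph{Case $b\ge1$.} By (P2), $g(X\sqcup T)-g(T)\le F(Q^{k_0})$. Apply Lemma~\ref{lem:stair} with $R^{k_0}$ replaced by $0$. Only the first term changes. It becomes $D(Q)$, where $Q=Q^{k_0+1}$. Bound its first bracket by $\sum_{i:X_i\ne0}g(X_ie_i\sqcup Q)$, and its second by Lemma~\ref{lem:lin}. Given $Q$, the cost is at most
\begin{equation}\label{eq:first}
\sum_{i\in\Sigma}\int_{\xi_i(u)\ne0}g(\xi_i(u)e_i\sqcup Q)\,du+2^{-k_0}g(Q).
\end{equation}
Each coordinate of the true vector $R^{k_0}$ is nonzero with probability at most $2^{k_0}K^{-b}\le1/(2n)$. Counting only the outcomes with at most one nonzero coordinate, we see that $\E[g(R^{k_0}\sqcup Q)\mid Q]$ is at least $2^{k_0}/2$ times \eqref{eq:first}. So this term also has expected cost at most $2\cdot2^{-k_0}G_{k_0,k_0+1}$. The total is at most $2\mathcal W$.

\emph{Case $b=0$.} Here $R_i^{-1}\ne0$ only if $U_i<1/2$. Replacing $U$ by $1-U$ on $A$ therefore gives a copy $\tilde R$ of $R^{-1}$ with disjoint support. By (P1) and nonnegativity,
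\[
g(Y)\le g(Y\sqcup R^{-1})+g(Y\sqcup\tilde R)\qquad\text{for every }Y.
\]
The same holds on $B$. Hence $g(X\sqcup T)$ is at most a sum of four copies of $g(X\sqcup T\sqcup Y)$ with $Y=R^{-1}\sqcup Q^{-1}$. Each copy comes with its own sequences $R^k,Q^k$, which have the correct law. Write
\[
g(X\sqcup T\sqcup Y)=g(Y)+\bigl(g(T\sqcup Y)-g(Y)\bigr)+F(Y).
\]
The first term is a constant. By Lemma~\ref{lem:lin} with $\tau=1/2$, the first two terms have expected cost at most $3G_{-1,-1}$. Bound the third by \eqref{eq:stair}, which does not use $G_{-1,-1}$. Each copy then costs at most $2\mathcal W$, and the total is at most $8\mathcal W$.

Adding the bounds of all stages gives \eqref{eq:major} and (iii). The variables $\theta$ and $U$ enter only through polynomially many actions, whose joint law is rational. Each $\tilde\ell_i$ has polynomially many pieces. Hence $\ell$ can be sampled in polynomial time. \qed

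\section{Submodular Utilities}

\subsection{Approximation Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Suppose that every $V_\omega$ is nonnegative and submodular.
\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm finds an obedient policy with revenue $\Omega(\OPT/\log n)$.
\item[(b)] The guarantee improves to $\Omega(\OPT)$ if we are given an obedient policy that, in each state, either recommends the lowest action to everyone or recommends the highest action to everyone.
\end{enumerate}
\end{theorem}

With two actions, part (b) applies if the agents agree on the better action in every state: reveal the state. It also applies if they agree on the better action under the prior: reveal nothing.

\subsubsection{Proof of Theorem \ref{thm:alg}}

We prove a statement about arbitrary polytopes. Call a polytope $\mathcal Q$ of marginals \emph{one-sided} if, for each state, one of the following holds throughout $\mathcal Q$: every agent's lowest action has probability at least $1/2$, or every agent's highest action does.

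\begin{lemma}\label{lem:ell}
Let $\mathcal Q$ be an explicitly given nonempty rational polytope of marginals, and let $\OPT_{\mathcal Q}=\max_{z\in\mathcal Q}\sum_\omega\lambda_\omega V_\omega^+(z_\omega)$. In polynomial time, with exponentially small failure probability, we can find a policy with marginals in $\mathcal Q$ and a number $v=\Omega(\OPT_{\mathcal Q}/\log n)$ that is at most its revenue. If $\mathcal Q$ is one-sided, then $v=\Omega(\OPT_{\mathcal Q})$.
\end{lemma}

\begin{proof}
In each state, delete the actions that have probability zero throughout $\mathcal Q$. Every point $z$ of the relative interior of $\mathcal Q$ then has full support. For such a point, couple each $z_\omega$ by the copula $\cC$, and let $\mathrm{val}(z)$ be the revenue. Choose a polynomially large cutoff with
\[
nK^{-b^*}\le2^{-n-1}\prod_i\min_az_{\omega,i}(a)\qquad\text{for all }\omega.
\]
Draw $\ell_\omega$ from Lemma~\ref{lem:key} for each state, and put $\ell(z')=\sum_\omega\lambda_\omega\ell_\omega(z'_\omega)$. By \eqref{eq:val},
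\begin{equation}\label{eq:Lam}
\E\,\ell(z)\le\Lambda\,\mathrm{val}(z),\qquad\text{where }\Lambda=16C_0\kappa+1.
\end{equation}

If $\mathcal Q$ is one-sided, use the independent coupling instead. Consider a state in which the lowest actions have probability at least $1/2$; the other case follows by reversing all orders. Let $f=V_\omega$, $R=q(1-U)$ and $\tilde R=q(U)$. Almost surely $R\wedge\tilde R$ is the lowest profile. Apply Lemma~\ref{lem:lin} with $\tau=1$ and $\xi_i(u)=q_i(1-u)$ for $u<1$. It gives
\[
f(x)\le f(x\vee R)+f(x\vee\tilde R)\le f(R)+\gamma^+(x)+f(\tilde R)+\tilde\gamma^+(x).
\]
The right side is a separable function that satisfies (i) and (ii) of Lemma~\ref{lem:key}. It also gives \eqref{eq:Lam} with $\Lambda=4$.

Let $\mu^*$ be an optimal policy over $\mathcal Q$, with marginals $z^*$. The random variable
\[
\sum_\omega\lambda_\omega\,\E_{x\sim\mu_\omega^*}\min\bigl(\ell_\omega(x),V_\omega(x)/4\bigr)
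\]
is at most $\ell(z^*)$. It lies in $[0,\OPT_{\mathcal Q}/4]$ and has mean at least $\OPT_{\mathcal Q}/16$. By Hoeffding's inequality, an average of $s$ independent copies of $\ell$ is at least $\OPT_{\mathcal Q}/32$ at $z^*$, except with probability $e^{-s/32}$.

Form $s$ such averages, and let $\bar\ell$ be the one that is smallest at $z$. By Markov's inequality and a union bound, except with probability $2^{-s}+se^{-s/32}$,
\begin{equation}\label{eq:cut}
\bar\ell(z)\le2\Lambda\,\mathrm{val}(z),\qquad \bar\ell(z^*)\ge\OPT_{\mathcal Q}/32 .
\end{equation}
Also $\bar\ell\ge0$ on $\mathcal Q$. So $\bar\ell\ge\OPT_{\mathcal Q}/64$ on the polytope $\mathcal Q^\circ=(z^*+\mathcal Q)/2$.

Run the central-cut ellipsoid method \cite{GLS} in the affine hull of $\mathcal Q$. If the center is not in the relative interior of $\mathcal Q$, cut with a violated or tight inequality of $\mathcal Q$ that is not constant on the hull. Otherwise compute $\bar\ell$ at the center $z$, record $\bar\ell(z)$, and keep the halfspace $\{z':\bar\ell(z')\ge\bar\ell(z)\}$. If $\bar\ell$ is constant on the hull, stop.

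The relative volume of $\mathcal Q^\circ$ is at least $2^{-\mathrm{poly}}$. So within polynomially many steps we either stop or cut off a point of $\mathcal Q^\circ$. Take $s$ to be a large polynomial, so that \eqref{eq:cut} holds at every step with the required probability. In either case some recorded value is at least $\OPT_{\mathcal Q}/64$. Output the policy of the center with the largest recorded value, and $v=\bar\ell(z)/(2\Lambda)$.
\end{proof}

Part (a) follows from \eqref{eq:opt} by taking $\mathcal Q=P$. For part (b), let $e\in P$ be the marginals of the given policy and take $\mathcal Q=(P+e)/2\subseteq P$. This polytope is one-sided. By concavity and nonnegativity, $\OPT_{\mathcal Q}\ge\OPT/2$. \qed

\subsection{Hardness of Approximating the Concave Closure}

\begin{theorem}\label{thm:hard}
There is a constant $C$ with the following property. Consider instances with two states, two actions, and a state-independent nonnegative submodular utility $V$.
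\begin{enumerate}
\item[(a)] For infinitely many $n$, no randomized algorithm that makes at most $2^{n^{1/6}}$ value queries has approximation ratio $C/\log n$.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has this ratio for all large $n$ when $V$ is given by a Boolean circuit.
\end{enumerate}
Both statements also hold for the problem of finding a coupling of given marginals $\pi$ that approximates $V^+(\pi)$.
\end{theorem}

\noindent\emph{Proof outline.} Skeptics and enthusiasts sit at the leaves of a hidden binary tree of depth $L$. Each node pays about $1$ if the skeptics of some leaf below it adopt and the enthusiasts of some leaf below it abstain. A sender who knows the tree picks one leaf and collects $\Omega(L)$. A sender who does not know it collects only $O(1)$ in expectation. The main step is to smooth the payoffs so that typical queries reveal nothing about the tree.

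\subsubsection{Proof of Theorem \ref{thm:hard}}

Let $L\ge20$ and $M=2^L$.

\paragraph{A product that is flat near the origin.}
Let $\eta$ be the tent function on $[1,2]$ with height $2$ and integral $1$, extended by zero. Define $\rho$ and $\chi$ by
\[
\rho''(x)=-\operatorname{sign}(x)\,\eta(|x|),\qquad \chi''(x)=2\eta(|x|),\qquad \rho(0)=\chi(0)=\chi'(0)=0,\quad\rho'(0)=1.
\]
On $[-1,1]$ we have $\rho(x)=x$ and $\chi(x)=0$. Everywhere, $0\le\rho'\le1$, $|\rho(x)|\le\min(|x|,2)$, and $0\le\chi(x)\le2|x|$. Put
\[
h(x,y)=xy-\rho(x)\rho(y)-\chi(x)-\chi(y),\qquad H(x,y)=\frac1L\sum_{j=1}^L4^{-j}h(2^jx,2^jy).
\]
Then $0\le h_{xy}\le1$ and $-8\le h_{xx}\le0$, and $h_{xx}=0$ unless $1<|x|<2$. At most one $j$ has $1<2^j|x|<2$. Hence
\begin{equation}\label{eq:H}
0\le H_{xy}\le1,\qquad -8/L\le H_{xx},H_{yy}\le0,\qquad H=0\text{ on }[-1/M,1/M]^2.
\end{equation}
Moreover $\sum_j4^{-j}\chi(2^jx)\le2|x|\sum_{j:2^j|x|>1}2^{-j}\le4x^2$, so
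\begin{equation}\label{eq:Hdiag}
H(x,x)\ge x^2-\min\bigl(x^2,\tfrac{4}{3L}\bigr)-\tfrac8Lx^2 .
\end{equation}

For $a,b\in[0,1]^r$ with coordinate averages $\bar a,\bar b$, and with $\psi(x)=x-x^2/2$, define
\[
\Phi_r(a,b)=\sum_{j=1}^rH(a_j-\bar a,\,b_j-\bar b)+2r\bar a\bar b+\frac{16r}{L}\bigl(\psi(\bar a)+\psi(\bar b)\bigr).
\]

\begin{lemma}\label{lem:Phi}
All second derivatives of $\Phi_r$ within $a$, and within $b$, are nonpositive. All mixed derivatives between $a$ and $b$ are nonnegative. The function $\Phi_r$ is nonnegative and nondecreasing, and $\Phi_r(e_j,e_j)\ge1/2$ for every unit vector $e_j$.
\end{lemma}

\begin{proof}
Each second derivative of the first sum, with respect to coordinates $k$ and $l$, has the form
\[
\mathbf 1_{k=l}\,p_k-\frac{p_k+p_l}{r}+\frac1{r^2}\sum_jp_j ,
\]
where $p_j$ is the corresponding second derivative of $H$ in term $j$. By \eqref{eq:H}, this is at most $16/(Lr)$ within $a$ or within $b$, and at least $-2/r$ between them. The other terms of $\Phi_r$ contribute $-16/(Lr)$ and $2/r$ respectively. This proves the sign conditions.

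It follows that $\partial\Phi_r/\partial a_k$ is smallest at $(a,b)=(\mathbf1,\mathbf0)$, where it equals $0$. The same argument applies to $b$. So $\Phi_r$ is nondecreasing, and $\Phi_r\ge\Phi_r(\mathbf0,\mathbf0)=0$.

At $a=b=e_j$, one centered coordinate is $1-1/r$, and the squares of all centered coordinates sum to at most $1$. By \eqref{eq:Hdiag},
\[
\Phi_r(e_j,e_j)\ge(1-1/r)^2-10/L+2/r\ge1/2. \qedhere
\]
\end{proof}

\paragraph{The utilities.}
The agents form two copies $A$ and $B$ of $[N]\times\F_2^L$, so $n=2NM$. Fix $c=(c_1,\dots,c_N)\in(\F_2^L)^N$. In each copy, \emph{leaf} $y\in\F_2^L$ consists of the $N$ agents $(i,y+c_i)$. For $r=2,4,\dots,M$, partition the leaves into $r$ \emph{groups} according to their first $\log_2r$ bits.

For a set $S$ of adopters, write
\[
X=S\cap A,\qquad T=B\setminus S,\qquad s=|X|/N,\qquad t=|T|/N.
\]
For group $j$ at level $r$, let $\alpha_j=|X\cap\text{group }j|/N$ and
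\[
a_j^r(X)=1-(1-\alpha_j)^+(1-2s/r)^+,
\]
where $x^+=\max(x,0)$. Define $b_j^r(T)$ in the same way. With $\sigma(x)=1-(1-x)^+(1-2x)^+$, put
\[
V_c(S)=\sum_r\Phi_r\bigl(a^r(X),b^r(T)\bigr),\qquad
V_0(S)=\sum_r\Phi_r\bigl(\sigma(s/r)\mathbf1,\ \sigma(t/r)\mathbf1\bigr).
\]
Call $X$ \emph{balanced} if $\bigl||X\cap\text{leaf }y|/N-s/M\bigr|\le M^{-2}$ for every $y$, and likewise for $T$. Call $S$ balanced if both $X$ and $T$ are.

\begin{lemma}\label{lem:V}
The functions $V_c$ and $V_0$ are submodular, take values in $[0,120M]$, and agree on balanced sets. Also $V_0(S)\le60(s+t)$. If $X$ and $T$ are the two copies of one leaf, then $V_c(S)\ge L/2$.
\end{lemma}

\begin{proof}
A product of nonnegative, nonincreasing, supermodular set functions has the same three properties. So $a_j^r$ and $\sigma(s/r)$ are nondecreasing and submodular in $X$, and similarly for $T$. By Lemma~\ref{lem:Phi}, $V_c$ and $V_0$ are nondecreasing and submodular in each of $X$ and $T$, and have increasing differences between them. Since $T=B\setminus S$, they are submodular in $S$.

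Let $X$ be balanced, so that $|\alpha_j-s/r|\le1/M$. If $s/r\ge1/2$, then all $a_j^r$ equal $1$. Otherwise all $\alpha_j$ are at most $1$, and $a^r_j$ is affine in $\alpha_j$ with slope at most $1$. In both cases $\bar a^r=\sigma(s/r)$ and $|a_j^r-\bar a^r|\le1/M$. So on balanced sets the $H$ terms vanish, and $V_c=V_0$.

Since $\sigma(x)\le\min(1,3x)$ and $r$ runs over $L$ powers of two,
\[
V_0(S)\le2\sum_r\min(r,\,9st/r)+48(s+t)\le24\sqrt{st}+48(s+t)\le60(s+t).
\]
Both functions are largest at the balanced set with $X=A$ and $T=B$, where $s=t=M$. Finally, if $X$ and $T$ are the copies of a leaf in group $j$, then $a^r,b^r\ge e_j$. So each of the $L$ levels contributes at least $1/2$.
\end{proof}

\paragraph{The gap.}
Let $\pi$ give adoption probability $1/M$ to the agents of $A$ and $1-1/M$ to those of $B$. Taking $X$ and $T$ to be the copies of a uniformly random leaf shows that $V_c^+(\pi)\ge L/2$. Every coupling of $\pi$ has $\E(s+t)=2$.

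For persuasion, let state $\omega_1$ have probability $\gamma=1/(M+1)$. Abstaining pays $0$. An agent of $A$ gets $+1$ from adopting in $\omega_1$ and $-1$ from adopting in $\omega_0$. An agent of $B$ has the opposite payoffs. Recommending $S=A$ in $\omega_1$ and the random-leaf coupling in $\omega_0$ is obedient. So $\OPT\ge L/4$ for the utility $V_c$.

Under any obedient policy, an agent of $A$ satisfies
\[
\Pr[\text{adopt},\omega_0]\le\Pr[\text{adopt},\omega_1]\le\gamma.
\]
The same holds for abstention by an agent of $B$. Therefore, in both problems, every feasible solution satisfies
\begin{equation}\label{eq:flat}
\E V_0(S)\le60\,\E(s+t)\le240 .
\end{equation}

\paragraph{Proof of (a).}
Take $N=M^5$, so that $n=2M^6$ and $2^{n^{1/6}}\le e^M$. Choose $c$ uniformly. By Hoeffding's inequality, a fixed set is unbalanced with probability at most $4Me^{-2M}$.

Fix the coins of an algorithm and run it on $V_0$. Its queries do not depend on $c$, and neither does the distribution $\mu$ of adopters that it outputs. With probability $1-o(1)$ over $c$, all queries are balanced and, by Markov's inequality, $\mu$ gives mass at most $1/(120M)$ to unbalanced sets. The run on $V_c$ is then identical, and
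\begin{equation}\label{eq:hide}
\E_\mu V_c\le\E_\mu V_0+1 .
\end{equation}
So for some $c$, inequality \eqref{eq:hide} holds with probability $1-o(1)$ over the coins. By \eqref{eq:flat}, a feasible output then has value at most $241$. The optimum is at least $L/4=\Omega(\log n)$.

\paragraph{Proof of (b).}
We use two known facts. First, if satisfiability of formulas with at most one satisfying assignment can be decided in randomized polynomial time, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV}. Second, for all $p$ and $\varepsilon$ there is a linear code $\Enc:\F_2^p\to\F_2^N$ with $N=\mathrm{poly}(p/\varepsilon)$ and the following property \cite{GS}. In time $\mathrm{poly}(p/\varepsilon)$ we can encode, and we can list all messages whose encodings agree with a given word in at least a $1/2+\varepsilon$ fraction of the positions.

Let $\varphi$ be such a formula, and let $M$ be the least power of two that is at least $\max(|\varphi|,2^{20})$. Identify bit strings with polynomials over $\F_2$ in an indeterminate $\zeta$. Take $\varepsilon=1/(2M^3)$, and let $p$ be the number of variables plus $L$. For an assignment $x$, define
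\[
c(x)_i=\bigl(\Enc(x)_i,\ \Enc(\zeta x)_i,\ \dots,\ \Enc(\zeta^{L-1}x)_i\bigr).
\]
By linearity, $\langle a,c(x)_i\rangle=\Enc(ax)_i$ for every $a\in\F_2^L$, where $ax$ is the product of polynomials.

Suppose that $X$ is unbalanced for $c=c(x)$, and write $X(i,y)$ for its indicator. Fourier expansion on $\F_2^L$ gives
\[
\E_iX(i,y+c_i)-\frac sM=\sum_{a\ne0}\E_{y'}\Bigl[(-1)^{\langle a,y+y'\rangle}\,\E_i\bigl[X(i,y')(-1)^{\Enc(ax)_i}\bigr]\Bigr].
\]
Hence for some $a\ne0$ and some $y'$, the inner expectation exceeds $M^{-3}$ in absolute value. Now $X(i,y')=(1-(-1)^{X(i,y')})/2$. So $\Enc(ax)$ has agreement at least $1/2+\varepsilon$ with the word $X(\cdot,y')$, with its complement, or with a constant word. List decoding all these words, and dividing the results by all $a\ne0$, produces a list of polynomial size that contains $x$. The same applies to $T$.

Define a circuit that, on input $S$, computes these lists and tests their members against $\varphi$. If it finds a satisfying assignment $x$, it outputs $V_{c(x)}(S)$. Otherwise it outputs $V_0(S)$.

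If $\varphi$ is unsatisfiable, the circuit computes $V_0$. If $x$ satisfies $\varphi$, the circuit computes $V_{c(x)}$, because it can miss $x$ only on balanced sets. The optimum is thus at most $240$ in the first case and at least $L/4$ in the second. Since $n=\mathrm{poly}(M)$, we have $L=\Omega(\log n)$. For large $C$, an algorithm with ratio $C/\log n$ returns value at least $250$ in the second case. All values lie in $[0,120M]$, so sampling its output distinguishes the two cases. \qed

\medskip
The two theorems also settle the following problem, in which $w(S)=\sum_{i\in S}w_i$.

\begin{corollary}\label{cor:reg}
Let $f:2^{[n]}\to\mathbb{Q}_{\ge0}$ be submodular, and let $w\in\mathbb{Q}^n$ have arbitrary signs. For some $\alpha=\Omega(1/\log n)$, a randomized polynomial-time algorithm finds a samplable distribution $\mu$ with
\[
\E_\mu[f(S)+w(S)]\ge\max_{O\subseteq[n]}\bigl(\alpha f(O)+w(O)\bigr).
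\]
For infinitely many $n$, every algorithm with this guarantee and at most $2^{n^{1/6}}$ value queries has $\alpha=O(1/\log n)$.
\end{corollary}

\begin{proof}
Let $S^*$ maximize $w$. Let $\delta$ range over $0$ and the powers of two between $\frac12\min_{w_i\ne0}|w_i|$ and $\sum_i|w_i|$. Apply Lemma~\ref{lem:ell}, with one state, to
\[
\mathcal Q_\delta=\{z\in[0,1]^n:\langle w,z\rangle\ge w(S^*)-\delta\}.
\]
Let $v_\delta$ be the number returned, and output the distribution that maximizes $v_\delta-\delta$.

Given $O$, let $d=w(S^*)-w(O)$. One of the values $\delta$ lies in $[d/2,d]$. For this $\delta$, the midpoint of the indicator vectors of $O$ and $S^*$ lies in $\mathcal Q_\delta$. Hence $v_\delta=\Omega(f(O)/\log n)$, while $w(S^*)-\delta\ge w(O)$. This proves the guarantee.

For the lower bound take $f=V_c$, with $w_i=-60/N$ on $A$ and $w_i=60/N$ on $B$. Then $w(S)=60M-60(s+t)$. By Lemma~\ref{lem:V} and \eqref{eq:hide}, the algorithm obtains at most $60M+1$. A single leaf gives $\alpha f(O)+w(O)\ge\alpha L/2+60M-120$. So $\alpha\le242/L$.
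\end{proof}

\end{document}
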